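# Classifying the Constraint Shapes That Admit σ-Additive Duality in Borel Linear Programming

Claude

*Autonomous unpublished manuscript*

**Summary.** Heilmann (1979) treated discounted dynamic programs on Borel spaces by a linear program whose dual variables are only finitely additive, and asked when σ-additive ones suffice. We study this question for linear programs on standard Borel spaces with bounded Borel data and an arbitrary bound $|v|\le b$ on the unknown Borel function. For every family of coefficient patterns, we decide whether the σ-additive dual has the correct value for all programs built from that family. It does in exactly three cases: every pattern has at most one positive coefficient, as in dynamic programming; every pattern has at most one negative coefficient; or every pattern has at most two nonzero coefficients. No continuity or compactness is assumed.

In every other case, given any $\mathbf\Sigma^1_2$ set, there is a constraint system with a varying right-hand side whose duality gap vanishes precisely on that set. Hence no dual problem with a Borel description can represent the value. The positive part also yields a duality theorem for discounted dynamic programs with prescribed distributions, these being met up to an arbitrarily small error in the variation norm.

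## 1. The Linear Programming Model

An SB-space is a standard Borel space, and $B(S)$ is the space of bounded Borel functions on $S$. A *content* is a bounded, nonnegative, finitely additive set function, and a *measure* is a σ-additive content. The variation norm is $\|\cdot\|$, and $\mathcal N=\mathbb N^{\mathbb N}$. Standard facts of descriptive set theory are taken from [16].

A *program* consists of

- nonempty SB-spaces $S$ and $D$,
- a signed Borel kernel $k$ from $D$ to $S$ with $\sup_x\|k(x,\cdot)\|<\infty$,
- a finite signed measure $p$ on $S$,
- functions $r\in B(D)$ and $b\in B(S)$, $b\ge0$.

The signed measures $k(x,\cdot)$ are the *rows*. Put $Lv(x)=\int k(x,ds)v(s)$ and $L^*\nu=\int\nu(dx)k(x,\cdot)$. The Lagrange dual function is
$$\Phi(\nu)=\inf_{|v|\le b}\Big\{\int v\,dp+\int(r-Lv)\,d\nu\Big\}=\int r\,d\nu-\int b\,d|p-L^*\nu| .$$
As in [11], we consider three problems.

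**(P)** Minimize $\int v\,dp$ over $v\in B(S)$ with $Lv\ge r$ and $|v|\le b$.

**(D)** Maximize $\Phi(\nu)$ over the contents $\nu$ on $D$.

**(D\*)** Maximize $\Phi(\nu)$ over the measures $\nu$ on $D$.

Their values are $\sigma,\tau,\tau^*$, with $\sigma=+\infty$ if (P) is infeasible. Clearly $\tau^*\le\tau\le\sigma$. If $\sup r<0$ and $\inf b>0$, then $v=0$ is a Slater point, and $\tau=\sigma$ by [11, Theorem 3b]. The bound $b$ will be removed from the positive result in Corollary 6.

Heilmann [11, Sect. 5] asks for conditions under which measures are "complete" for (D). His example shows that the maximum need not be attained by a measure, so we ask when $\tau^*=\tau$.

A finite signed measure $\gamma$ is of

- *type I* if $\gamma^+$ is concentrated on at most one point,
- *type II* if $\gamma^-$ is concentrated on at most one point,
- *type III* if $|\gamma|$ is concentrated on at most two points.

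The Bellman inequality $v(s)-\beta\int q(s,a,dt)v(t)\ge r(s,a)$ is of type I. Type II arises from type I on replacing $v$ by $-v$. Type III reduces to deterministic systems of type I when $v(s)$ and $-v(s)$ are treated as separate unknowns (cf. [13]). Thus all three types are variants of dynamic programming.

A *shape* is a finite signed measure on $\mathbb T=\mathbb R/\mathbb Z$. For instance, a vector of coefficients is a shape with finite support. Given a set $\Gamma$ of shapes, a *$\Gamma$-program* is a program each of whose rows is the image of some $\gamma\in\Gamma$ under a one-to-one Borel map $\mathbb T\to S$. The data $r,p,b$ are not restricted.

**Theorem 1.** *For every set $\Gamma$ of shapes the following are equivalent.*

(i) *$\tau^*=\tau$ for every $\Gamma$-program.*

(ii) *For every $\Gamma$-program, $\tau^*=\tau=\sigma$, and (P) is solvable whenever it is feasible.*

(iii) *If the right-hand side of a $\Gamma$-program is varied in a bounded, jointly Borel family $(r_z)_{z\in\mathcal N}$, then $z\mapsto\sigma(z)$ is upper semianalytic, i.e. all sets $\{z:\sigma(z)>c\}$ are analytic.*

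(iv) *All members of $\Gamma$ are of type I, or all are of type II, or all are of type III.*

The converse direction holds in a much stronger form. Recall that a $\mathbf\Sigma^1_2$ set is a projection of a coanalytic set.

**Theorem 2.** *Suppose that (iv) fails. Let $C\subset\mathcal N$ be a $\mathbf\Sigma^1_2$ set and $0<\eta<1$. Then there is a $\Gamma$-program with a bounded, jointly Borel family of right-hand sides $(r_z)_{z\in\mathcal N}$ such that $v=0$ is always a Slater point, and*
$$\tau^*(z)=-1\ \text{ for all }z,\qquad \tau(z)=\sigma(z)\ \begin{cases}=-1,&z\in C,\\ \ge-\eta,&z\notin C.\end{cases}$$

For example, the shapes of discounted dynamic programming with two successor states cannot be combined with *any* shape that is not of type I, not even with the transport constraint $v(s)+v(t)\ge r$.

Nor can the gap be closed by inventing another dual. The supremum of a Borel function over the sections of an analytic set is upper semianalytic, whereas $\sigma(z)$ in Theorem 2 need not be. In Gödel's constructible universe, which contains nonmeasurable $\mathbf\Sigma^1_2$ sets, $\sigma(z)$ need not even be universally measurable.

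The classification concerns classes of programs. For individual programs, Theorem 2 shows that the property $\tau^*=\tau$ is $\mathbf\Sigma^1_2$-hard. Our counterexamples use the free choice of $b$ and have unknowns that occur in uncountably many constraints. Subclasses that exclude these features are not classified here.

*Remark.* Strong duality for decision models is usually derived from continuity and compactness (cf. [12]), or from a majorization condition with countably many actions [24]. Without such regularity it is known for particular systems, notably transport problems (Kellerer [17]; Beiglböck, Léonard and Schachermayer [2]) and gambling houses [7, Chap. XI]. Section 2 uses the capacity method found in [7, 17] and in Mokobodzki's separation theorems (cf. [21]). Individual situations in which contents achieve more than measures are also known [3, 6]. For the finitely additive duality theory of tests, see [19].

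The three types correspond to the Horn, dual Horn and bijunctive classes of Schaefer [20], which reappear in integer programming [18]. Closest to Theorems 1 and 2 are two results on unknowns with *finitely many values*. Thornton [22] characterized the constraint problems whose solvable Borel instances have Borel solutions. Grebík and Vidnyánszky [10] proved that Borel solvability of linear equations over a finite field is $\mathbf\Sigma^1_2$-complete. Neither result concerns real unknowns, approximate solutions or duality, and we know of no earlier classification of the present kind.

## 2. The σ-Additive Duality Theorem

In this section we impose a condition weaker than (iv).

**(A)** There is a σ-finite measure $m$ on $S$ such that the $m$-singular parts of the rows are all of type I, or all of type II, or all of type III.

We may take $m$ finite. Replacing $m$ by $m+|p|$ preserves (A), since the new singular parts are restrictions of the old ones. Hence (A) remains true when $-p$ is adjoined as a further row. Let $U=\{v\in B(S):|v|\le1\}$.

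**Lemma 3.** *Assume (A). For every sequence $(v_n)$ in $U$ there is a $v\in U$ with*
$$Lv(x)\ge\liminf_n Lv_n(x)\quad\text{for all }x\in D .$$

*Proof.* By weak compactness in $L^2(m)$ and Mazur's theorem, there are $u_n\in\operatorname{conv}\{v_j:j\ge n\}$ which converge $m$-almost everywhere. We have $\liminf Lu_n\ge\liminf Lv_n$. According to the type, put
$$v=\liminf u_n,\qquad v=\limsup u_n,\qquad v=\tfrac12(\liminf u_n+\limsup u_n).$$
Fix a row. The integrals of $u_n$ against its absolutely continuous part converge to that of $v$. It remains to prove, for its singular part $\gamma$, that
$$\liminf_n\int u_n\,d\gamma\le\int v\,d\gamma .$$

For type I, write $\gamma=a\delta_s-\lambda$ with $a\ge0$ and $\lambda\ge0$. Choose a subsequence along which $u_n(s)\to v(s)$. Along it, Fatou's lemma gives $\liminf\int u_n\,d\lambda\ge\int v\,d\lambda$, and the assertion follows. Type II is obtained by changing the signs of $\gamma$ and $u_n$.

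For type III, write $\gamma=a\delta_s+a'\delta_t$ and put $\alpha_n=au_n(s)$, $\alpha_n'=a'u_n(t)$. Then $\liminf(\alpha_n+\alpha'_n)$ is at most each of the numbers
$$\liminf\alpha_n+\limsup\alpha_n',\qquad\limsup\alpha_n+\liminf\alpha_n'.$$
Their mean is $av(s)+a'v(t)$, whatever the signs of $a$ and $a'$. ∎

**Lemma 4.** *Assume (A). If no $v\in U$ satisfies $Lv\ge r$, then there is a measure $\nu$ on $D$ with $\int r\,d\nu>\|L^*\nu\|$.*

*Proof.* For nonempty $M\subset D$ put
$$I(M)=\inf_{v\in U}\ \sup_{x\in M}\,(r-Lv)(x).$$
Suppose $M_n\uparrow M$. Choose $v_n$ within $1/n$ of the infimum for $M_n$. The function $v$ of Lemma 3 satisfies $r-Lv\le\lim I(M_n)$ on $M$. Thus $I(M_n)\uparrow I(M)$. Taking $M_n=D$ shows that the infimum $I(D)$ is attained. By hypothesis, therefore, $I(D)>0$. Fix $0<c<I(D)$.

Give $S$ a compact metrizable topology generating its σ-algebra. Give $D$ a Polish topology generating its σ-algebra for which $r$ and $Lg$ are continuous, where $g$ runs through a countable dense subset of $C(S)$. By uniform approximation, $Lg$ is then continuous for all $g\in C(S)$. Let $h:\mathcal N\to D$ be continuous and onto.

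By the continuity property of $I$, we can choose $n_1,n_2,\dots$ successively so that
$$I(h(N_j))>c,\qquad N_j=\{y\in\mathcal N:y_i\le n_i\text{ for }i\le j\}.$$
The set $K=h(\bigcap_jN_j)$ is compact. Given $g\in U\cap C(S)$, choose $y^j\in N_j$ with $(r-Lg)(h(y^j))>c$. A subsequence of $(y^j)$ converges to a point of $\bigcap_j N_j$. Hence $\max_K(r-Lg)\ge c$.

The probability measures on $K$ form a weakly compact convex set. The function $\int(r-Lg)\,d\nu$ is affine in each argument and continuous in $\nu$. By the minimax theorem [8], some probability measure $\nu$ on $K$ satisfies
$$c\le\inf_{g\in U\cap C(S)}\int(r-Lg)\,d\nu=\int r\,d\nu-\|L^*\nu\|.\qquad∎$$

**Theorem 5.** *Under (A), $\tau^*=\tau=\sigma$, and (P) is solvable whenever it is feasible.*

*Proof.* The substitution $v=bu$ replaces $k(x,ds)$ by $b(s)k(x,ds)$ and $p(ds)$ by $b(s)p(ds)$. It preserves (A) and the three values. So let $b=1$.

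Let $c<\sigma$ be real, and adjoin the constraint $-\int v\,dp\ge-c$. The enlarged system has no solution in $U$. Lemma 4 gives a measure $\nu$ and a number $\alpha\ge0$ with
$$\int r\,d\nu-\alpha c>\|L^*\nu-\alpha p\|.$$
Since the inequality is strict, we may assume $\alpha>0$. Then $\Phi(\nu/\alpha)>c$. This proves $\tau^*\ge\sigma$.

If (P) is feasible, apply Lemma 3, with the row $-p$ adjoined, to a minimizing sequence. The resulting $v$ is optimal. ∎

**Corollary 6.** *Assume (A), and let $Lv\ge r$ have a solution $v_0\in B(S)$. Then*
$$\inf\Big\{\int v\,dp:v\in B(S),\ Lv\ge r\Big\}=\lim_{\varepsilon\downarrow0}\ \sup\Big\{\int r\,d\nu:\nu\text{ a measure},\ \|L^*\nu-p\|\le\varepsilon\Big\},$$
*where $\sup\emptyset=-\infty$.*

*Proof.* If $Lv\ge r$, then
$$\int r\,d\nu\le\int v\,dp+\sup|v|\cdot\|L^*\nu-p\|.\tag{2.1}$$
This gives "$\ge$". Now let $c$ be a real number below the infimum. Theorem 5 with $b=n$ gives measures $\nu_n$ such that $\int r\,d\nu_n-n\|L^*\nu_n-p\|>c$. By (2.1) for $v_0$, we have $\|L^*\nu_n-p\|\to0$. Also $\int r\,d\nu_n>c$. ∎

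## 3. The Dynamic Program with Distribution Constraints

Consider the discounted model of [11]. The state space $S$ and action space $A$ are SB-spaces, and $D\subset S\times A$ is a Borel set containing the graph of a Borel map $S\to A$. Further data are an initial distribution $p$, a transition probability $q$ from $D$ to $S$, a reward $r\in B(D)$, and $\beta\in(0,1)$.

Policies $\pi$ are randomized, stationary and Borel. We write $\nu_\pi$ for the discounted occupation measure and $V_\pi=\int r\,d\nu_\pi$. Let $\hat\nu$ denote the marginal of $\nu$ on $S$. The $\nu_\pi$ are exactly the measures on $D$ with $\hat\nu-\beta\nu q=p$, and every measure on $D$ has the form $\hat\nu\otimes\pi$ for some policy $\pi$ [11, Theorem 6, Corollary 8, Lemma 9].

Let $\kappa$ be a bounded nonnegative Borel kernel from $D$ to an SB-space $Y$, and let $\mu$ be a measure on $Y$. We impose the side condition $\nu_\pi\kappa=\mu$ or $\nu_\pi\kappa\le\mu$. This covers prescribed distributions of states and actions, as well as a continuum of capacity constraints.

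**Theorem 7.** *We have*
$$\lim_{\varepsilon\downarrow0}\ \sup\{V_\pi:\|\nu_\pi\kappa-\mu\|\le\varepsilon\}=\inf\Big\{\int v\,dp+\int g\,d\mu\Big\},$$
*where the infimum is taken over all $v\in B(S)$ and $g\in B(Y)$ with*
$$v(s)-\beta\int q(s,a,dt)v(t)+\int\kappa(s,a,dy)g(y)\ge r(s,a),\qquad(s,a)\in D.\tag{3.1}$$
*The same holds with $\|(\nu_\pi\kappa-\mu)^+\|\le\varepsilon$ on the left and the restriction $g\ge0$ on the right.*

*Proof.* Regard $(v,-g)$ as one function on the disjoint union of $S$ and $Y$. Then all rows of (3.1) are of type I. A large constant $v$ and $g=0$ are feasible. By Corollary 6, the infimum is the limit of the suprema of $\int r\,d\nu$ over the measures with
$$\|\hat\nu-\beta\nu q-p\|+\|\nu\kappa-\mu\|\le\varepsilon .$$
Write such a measure as $\nu=\hat\nu\otimes\pi$. Subtracting the equation for $\nu_\pi$ gives
$$\|\hat\nu-\hat\nu_\pi\|\le\varepsilon+\beta\|\hat\nu-\hat\nu_\pi\|.$$
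Thus $\|\nu-\nu_\pi\|\le\varepsilon/(1-\beta)$. Since $r$ and $\kappa$ are bounded, restricting $\nu$ to occupation measures does not change the limit.

For the second assertion, adjoin the rows $g(y)\ge0$, which are of type I. Their multiplier is a measure $\lambda$ on $Y$, and $\min_{\lambda\ge0}\|\nu\kappa+\lambda-\mu\|=\|(\nu\kappa-\mu)^+\|$. ∎

The limit in Theorem 7 cannot be omitted, as an example from transport theory shows (cf. [2]). Let $S=A=Y=[0,1]$ and $D=\{a\le s\}$. Put $q(s,a,\cdot)=\delta_s$, $\kappa(s,a,\cdot)=(1-\beta)\delta_a$ and $r=-1_{\{a=s\}}$, and let $p=\mu$ be Lebesgue measure. The exact constraint forces $a=s$ almost surely. The policies $a=(1-\varepsilon)s$ satisfy it up to $2\varepsilon$ and have value $0$.

**Corollary 8.** *For the unconstrained programs (P), (D), (D\*) of [11] one always has $\tau^*=\tau=\sigma$. Hence (D) has a σ-additive solution if and only if some policy maximizes $V_\pi$. Every content feasible for (D) lies in the weak\* closure of the occupation measures.*

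*Proof.* Take $\kappa=0$ and $\mu=0$ in Theorem 7 to obtain the first two assertions. The occupation measures form a convex set. A feasible content outside its weak\* closure could be strictly separated from it by some $r\in B(D)$, which would give $\tau>\tau^*$ for that reward. ∎

The equality in Corollary 8 can also be derived from the Borel excessive majorants of [7, Chap. XI]. It is recorded here because it is the case asked about in [11].

## 4. A Family of Linear Equations

We now construct equations in three unknowns whose Borel solutions, even approximate ones, detect infinite branches of trees. The category argument goes back to Christensen's automatic σ-additivity theorem [5]. The use of non-dominating sequences is suggested by [23].

An *$\varepsilon$-solution* of a system of equations is a bounded function satisfying each equation with error at most $\varepsilon$. We need the following result.

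**Lemma 9** (Kalton and Roberts [15, Theorem 4.1]). *Let $f$ be a real function on an algebra of sets, with $f(\emptyset)=0$ and $|f(A)+f(B)-f(A\cup B)|\le\varepsilon$ for disjoint $A,B$. Then there is a finitely additive real set function $\mu$ with $|f-\mu|\le45\varepsilon$.*

Let $W$ be the set of finite words over $\mathbb N$, including the empty word $o$. A *tree* is a subset of $W$ closed under initial segments. It is *well-founded* if it has no infinite branch. For $B\subset W$, let $[B]$ be the set of words extending some member of $B$, and put $[t]=[\{t\}]$.

Let $\mathfrak A$ consist of those $A\subset W$ for which the number of changes of $1_A$ along chains of words is bounded. This is an algebra containing all sets $[B]$. It is an $F_\sigma$ subset of $2^W$, hence an SB-space. For $y\in\mathcal N$, put
$$d_y(A)=\lim_n1_A(y_1\dots y_n),\qquad A\in\mathfrak A .$$
This function is additive in $A$ and jointly Borel in $(y,A)$. For $\xi\in\mathcal N$, let $K_\xi$ be the finitely branching tree of all words $t$ whose letters satisfy $t_j\le\xi_j$.

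To a tree $T$ we assign the following system $\mathcal E(T)$ for a function $f$ on $\mathfrak A$:
$$f(A)+f(B)=f(A\cup B)\qquad\text{for disjoint }A,B\in\mathfrak A,\tag{4.1}$$
$$f(W\setminus K_\xi)+f(\emptyset)=f(W)\qquad\text{for all }\xi\text{ with }T\cap K_\xi\text{ finite}.\tag{4.2}$$

**Lemma 10.** a) *If $y$ is a branch of $T$, then $d_y$ solves $\mathcal E(T)$.*

b) *For every measure on $\mathcal N$ there is a $y$ such that $d_y$ satisfies the equation in (4.2) for almost all $\xi\in\mathcal N$.*

c) *If $T$ is well-founded, $\varepsilon>0$, and $f$ is a Borel $\varepsilon$-solution of $\mathcal E(T)$, then $|f(W)|\le611\varepsilon$.*

*Proof.* The function $d_y$ satisfies the equation in (4.2) as soon as $y_j>\xi_j$ for some $j$. This gives a), because a branch of $T$ must leave $K_\xi$ when $T\cap K_\xi$ is finite. For b), choose $y_j$ so large that $\{\xi:\xi_j\ge y_j\}$ has measure at most $1/j$.

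c) By König's lemma, (4.2) is imposed for every $\xi$. By (4.1), $|f(\emptyset)|\le\varepsilon$. Apply Lemma 9 to $f$ with its value at $\emptyset$ replaced by $0$. We obtain a bounded additive $\mu$ on $\mathfrak A$ with $|f-\mu|\le45\varepsilon$.

Since $\mu$ is bounded, $\sum_n|\mu([tn])|<\infty$ for each word $t$. Once $\xi_1,\dots,\xi_{j-1}$ have been chosen, $K_\xi$ has only finitely many words of length $j-1$. We can therefore choose $\xi_j$ so that
$$\sum_{t\in K_\xi,\ |t|=j-1}\ \sum_{n>\xi_j}|\mu([tn])|\le2^{-j}\varepsilon .$$
Let $E$ be the set of minimal words outside $K_\xi$. It is an infinite antichain, and
$$[E]=W\setminus K_\xi,\qquad\sum_{t\in E}|\mu([t])|\le\varepsilon .$$
The set function $\lambda(B)=\mu([B])$, $B\subset E$, is thus additive, and it changes by at most $\varepsilon$ under any finite change of $B$.

The map $B\mapsto f([B])$ is Borel on $2^E$. So for some real $c$ the set $\{B:|f([B])-c|\le\varepsilon\}$ is nonmeager. Its closure $G$ under finite changes is comeager, by the topological zero-one law. On $G$ we have $|\lambda-c|\le47\varepsilon$.

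For $n=2,3$ and $i\le n$, the map $\varphi\mapsto\varphi^{-1}(i)$ from $\{1,\dots,n\}^E$ to $2^E$ is continuous and open. The preimage of $G$ is therefore comeager. Consequently $E$ can be partitioned into $n$ members of $G$, and
$$|\lambda(E)-nc|\le47n\varepsilon,\qquad n=2,3 .$$
Hence
$$|\lambda(E)|=|3(\lambda(E)-2c)-2(\lambda(E)-3c)|\le564\varepsilon .$$
Thus $|f([E])|\le609\varepsilon$, and (4.2) gives $|f(W)|\le611\varepsilon$. ∎

The next lemma is a form of the $\mathbf\Sigma^1_2$-completeness of Borel uniformization (cf. Adams and Kechris [1]). We prove the version needed here.

**Lemma 11.** *Let $C\subset\mathcal N$ be $\mathbf\Sigma^1_2$. There are trees $T^i_{z,w}$, $i\in\{0,1\}$, depending in a Borel way on $z,w\in\mathcal N$, with the following properties.*

a) *If $z\in C$, there are Borel maps $w\mapsto i(w)$ and $w\mapsto y(w)$ such that $y(w)$ is a branch of $T^{i(w)}_{z,w}$ for all $w$.*

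b) *If $z\notin C$, there is no Borel map $w\mapsto i(w)$ such that $T^{i(w)}_{z,w}$ has a branch for all $w$.*

*Proof.* Take disjoint coanalytic sets $A_0,A_1\subset\mathcal N$ which no Borel set separates [16, Sect. 35.A]. By the normal form of coanalytic sets, there are trees $Q^i_w$ and $R_{z,u}$, containing $o$ and depending continuously on their parameters in $\mathcal N$, such that

- $w\in A_i$ if and only if $Q^i_w$ is well-founded;
- $z\in C$ if and only if $R_{z,u}$ is well-founded for some $u$.

Let $F^i$ be the set of all $(z,w,u,e)$, with $e\in W^W$, such that $e$ maps $R_{z,u}$ into $Q^i_w$ and preserves proper extension on $R_{z,u}$. This set is closed. Identify the space of pairs $y=(u,e)$ with $\mathcal N$ by a homeomorphism. Let $T^i_{z,w}$ consist of the words $t$ for which some point of $F^i$ agrees with $(z,w,t)$ in the first $|t|$ places. Its branches are exactly the $y$ with $(z,w,y)\in F^i$.

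b) Let $z\notin C$. Every $R_{z,u}$ has a branch. So if $T^i_{z,w}$ has a branch, then $Q^i_w$ has one, and $w\notin A_i$. A Borel map as in b) would thus give a Borel set $\{w:i(w)=1\}$ containing $A_0$ and disjoint from $A_1$.

a) Fix $u$ such that $R=R_{z,u}$ is well-founded, and let $\rho$ be its rank function. For a tree $Q$ and a countable ordinal $\alpha$, define recursively
$$Q(\alpha)=\{t\in Q:\text{ for every }\alpha'<\alpha,\ t\text{ has a proper extension in }Q(\alpha')\}.$$
By induction, the sets $\{w:t\in Q^i_w(\alpha)\}$ are Borel. If $Q$ has a branch, then $o\in Q(\alpha)$ for all $\alpha$. Since $A_0\cap A_1=\emptyset$, we may let $i(w)$ be the least $i$ with $o\in Q^i_w(\rho(o))$.

Put $e(o)=o$. For $tn\in R$, let $e(tn)$ be the first proper extension of $e(t)$, in a fixed enumeration of $W$, which lies in $Q_w^{i(w)}(\rho(tn))$. It exists because $\rho(tn)<\rho(t)$. Put $e=o$ outside $R$. Then $y(w)=(u,e)$ is a branch of $T^{i(w)}_{z,w}$, and it is Borel in $w$. ∎

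**Lemma 12.** *Let $C\subset\mathcal N$ be $\mathbf\Sigma^1_2$. There are SB-spaces $X$ and $J$, a point $s_0\in X$, Borel maps $s_1,s_2,s_3:J\to X$, and a Borel subset of $\mathcal N\times J$ with sections $J_z$, such that the equations*
$$f(s_1(j))+f(s_2(j))=f(s_3(j))\tag{4.3}$$
*have the following properties.*

a) *If $z\in C$, some Borel $f:X\to\{0,1\}$ with $f(s_0)=1$ satisfies (4.3) for all $j\in J_z$.*

b) *For every measure on $J$, some Borel $f:X\to\{0,1\}$ with $f(s_0)=1$ satisfies (4.3) for almost all $j\in J$.*

c) *If $z\notin C$ and $\varepsilon>0$, every Borel $\varepsilon$-solution of the equations with $j\in J_z$ has $f(s_0)\le1223\varepsilon$.*

*Proof.* Let $X$ be $\mathcal N\times\{0,1\}\times\mathfrak A$ with a point $s_0$ adjoined. Let $J$ index

- the equations (4.1) for each function $f(w,i,\cdot)$,
- the equations in (4.2), with arbitrary $\xi$, for each function $f(w,i,\cdot)$,
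- the equations $f(w,0,W)+f(w,1,W)=f(s_0)$, $w\in\mathcal N$.

Obtain $J_z$ by omitting the equations of the second kind for which $T^i_{z,w}\cap K_\xi$ is infinite. This is a Borel condition.

For a), use Lemma 11a. Put $f(s_0)=1$ and $f(w,i(w),\cdot)=d_{y(w)}$, and let $f$ vanish elsewhere. For b), apply Lemma 10b to the distribution of $\xi$. Put $f(s_0)=1$, $f(w,0,\cdot)=d_y$ and $f(w,1,\cdot)=0$.

For c), suppose $f(s_0)>1223\varepsilon$. For every $w$ there is then an $i$ with $f(w,i,W)>611\varepsilon$. The least such $i$ is a Borel function of $w$, and $T^i_{z,w}$ has a branch by Lemma 10c. This contradicts Lemma 11b. ∎

## 5. The Classification

It remains to express (4.3) by the shapes in $\Gamma$. Their coefficients need not be commensurable, so we introduce rescaled copies of each unknown and average over the scale.

*Proof of Theorem 2.* Choose $\gamma_1,\gamma_2,\gamma_3\in\Gamma$ which are not of type I, II, III, respectively. Put $n_1=n_2=2$ and $n_3=3$. For each $l$ there are disjoint Borel sets $\Omega_{li}\subset\mathbb T$, $i\le n_l$, whose masses $a_{li}=\gamma_l(\Omega_{li})$ satisfy
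$$a_{11},a_{12}>0,\qquad a_{21},a_{22}<0,\qquad a_{31},a_{32},a_{33}\ne0 .$$
Put $e_{li}=\operatorname{sign}a_{li}$, $c=\max_{l,i}\big|\log|a_{li}|\big|$, $G=\max_l\|\gamma_l\|$, and $\varepsilon=\eta/1223$. Choose $H>2c$ and $0<\delta<1$ so that
$$\varepsilon_0:=\delta(1+G)+6c/H\le\varepsilon/3 .$$

*The program.* Take the objects of Lemma 12. Let $X^\pm=\{+s,-s:s\in X\}$ consist of two copies of $X$, with the obvious multiplication by signs. Put
$$S=(X^\pm\times[0,H]\times\mathbb T)\ \sqcup\ (\{*\}\times\mathbb T),\qquad b(t,\theta,u)=\exp\theta,\qquad b(*,u)=\delta .$$
For $v\in B(S)$ define
$$h(t,\theta)=\exp(-\theta)\int_{\mathbb T}v(t,\theta,u)\,du,\qquad g(t)=\frac1H\int_0^Hh(t,\theta)\,d\theta,\qquad f_v(t)=\frac{g(t)-g(-t)}2 .$$
These functions are Borel. Let $p$ be the finite signed measure with $\int v\,dp=-f_v(+s_0)$. Then $\int b\,d|p|=1$.

For $l=1,2$, the *$l$-tuples* are the pairs $(+s,-s)$, $s\in X$. The *3-tuples* are
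$$\pm\big(+s_1(j),\,+s_2(j),\,-s_3(j)\big),\qquad j\in J,$$
indexed by $j$ and the sign. For each $l$, each $l$-tuple $(t_i)$, each $\theta\in[c,H-c]$ and each $u\in\mathbb T$, we introduce one row. It is the image of $\gamma_l$ under
$$\omega\mapsto\begin{cases}\big(e_{li}t_i,\ \theta-\log|a_{li}|,\ \omega+u\big),&\omega\in\Omega_{li},\\ (*,\ \omega+u),&\omega\notin\bigcup_i\Omega_{li}.\end{cases}$$
This map is one-to-one, because of its last coordinate, and it is jointly Borel in $\omega$ and the index of the row. So we have a $\Gamma$-program, with $D$ the space of indices.

On the rows belonging to some $j\notin J_z$, put $r_z=-1-G\exp H$. These constraints follow from $|v|\le b$. On all other rows put $r_z=-\delta$. Then $v=0$ is a Slater point, and $\tau(z)=\sigma(z)$.

*Exact solutions.* Given a Borel $f:X\to\{0,1\}$ with $f(s_0)=1$, put $f(\pm s)=\pm f(s)$ and
$$v(t,\theta,u)=f(t)\exp\theta,\qquad v(*,u)=0 .$$
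Then $|v|\le b$ and $\int v\,dp=-1$. On a row with tuple $(t_i)$ we have $Lv=\exp\theta\cdot\sum_if(t_i)$. This vanishes for $l=1,2$. It vanishes for $l=3$ if $f$ satisfies the corresponding equation (4.3). By Lemma 12a, $\sigma(z)\le-1$ for $z\in C$.

Let $\nu$ be a measure on $D$. Apply Lemma 12b to the measure that it induces on $J$. We obtain a $v$ as above with $Lv=0$ $\nu$-almost everywhere. Therefore
$$\Phi(\nu)\le-1+\int r_z\,d\nu\le-1=\Phi(0).$$
Thus $\tau^*(z)=-1$ for all $z$, and $\sigma(z)=-1$ for $z\in C$.

*Arbitrary feasible solutions.* Let $v$ be feasible for $r_z$, so that $|h|\le1$. Consider a tuple whose rows have right-hand side $-\delta$. Integrate these constraints over $u$. The points $(*,u)$ contribute at most $\delta G$ in absolute value. Dividing by $\exp\theta\ge1$, we get
$$\sum_ie_{li}\,h\big(e_{li}t_i,\ \theta-\log|a_{li}|\big)\ge-\delta(1+G).$$
Integrate over $\theta\in[c,H-c]$ and divide by $H$. Each shifted interval lies in $[0,H]$ and omits a part of length $2c$. Since there are at most three terms,
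$$\sum_ie_{li}\,g(e_{li}t_i)\ge-\varepsilon_0.\tag{5.1}$$

For $l=1,2$, (5.1) says that $|g(t)+g(-t)|\le\varepsilon_0$ for all $t$. Hence $|e\,g(et)-f_v(t)|\le\varepsilon_0/2$ for both signs $e$.

For $l=3$, (5.1) now gives $\sum_if_v(t_i)\ge-3\varepsilon_0$. This holds for both tuples belonging to any $j\in J_z$, and $f_v$ is odd. So $s\mapsto f_v(+s)$ is a Borel $\varepsilon$-solution of the equations (4.3) with $j\in J_z$. If $z\notin C$, Lemma 12c yields
$$\int v\,dp=-f_v(+s_0)\ge-1223\varepsilon=-\eta.\qquad∎$$

*Proof of Theorem 1.* Statement (iv) gives (A) with $m=0$, so it implies (ii) by Theorem 5. Trivially (ii) implies (i).

Assume (ii), and write $\Phi_z$ for the dual function belonging to $r_z$. Give $S$ a compact metrizable topology, and let $g$ run through a countable dense subset of the unit ball of $C(S)$. For measures $\nu$,
$$\Phi_z(\nu)=\int r_z\,d\nu-\sup_g\Big\{\int bg\,dp-\int L(bg)\,d\nu\Big\}.$$
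This is a Borel function of $(z,\nu)$, and the measures on $D$ form an SB-space. Hence $\{z:\sigma(z)>c\}=\{z:\Phi_z(\nu)>c\text{ for some }\nu\}$ is analytic. This proves (iii).

Finally, if (iv) fails, apply Theorem 2 to a $\mathbf\Sigma^1_2$ set $C$ whose complement is not analytic. The set
$$\{z:\tau(z)>\tau^*(z)\}=\{z:\sigma(z)>-1\}=\mathcal N\setminus C$$
is nonempty and not analytic. So both (i) and (iii) fail. ∎

Theorem 7 compares a distribution induced by the policy with a *fixed* one. The following example shows that it does not extend to conditions comparing two *induced* distributions, such as a balance of supply and demand.

*Example.* Consider a discounted model with one state, and let $Y=\mathfrak A$. For each equation $f(A_1)+f(A_2)=f(A_3)$ of $\mathcal E(\{o\})$, provide two actions with reward $0$. For the first, put
$$\kappa_1=\delta_{A_1}+\delta_{A_2},\qquad\kappa_2=\delta_{A_3}.$$
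For the second, interchange $\kappa_1$ and $\kappa_2$. Add an action $a_0$ with reward $1-\beta$, $\kappa_1=\delta_W$ and $\kappa_2=0$. Then $V_\pi=\pi(\{a_0\})$. Impose the side condition $\nu_\pi\kappa_1=\nu_\pi\kappa_2$.

An equal mixture of two opposite actions satisfies this condition and has value $0$. If $\|\nu_\pi\kappa_1-\nu_\pi\kappa_2\|\le\varepsilon$, integration of the function $d_y$ from Lemma 10b gives $V_\pi\le\varepsilon$. The analogue of the left side of Theorem 7 is therefore $0$.

In the analogue of (3.1), $\kappa$ is replaced by $\kappa_1-\kappa_2$, and $v$ is a number. Feasibility means that $f=g/(1-\beta)$ is a $v$-solution of $\mathcal E(\{o\})$ with $f(W)\ge1-v$. By Lemma 10c, $v\ge1/612$. Thus there is a duality gap, which persists when the side condition is relaxed in the variation norm.

## References

1. Adams, S., Kechris, A.S.: Linear algebraic groups and countable Borel equivalence relations. J. Amer. Math. Soc. 13, 909–943 (2000)
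2. Beiglböck, M., Léonard, C., Schachermayer, W.: A general duality theorem for the Monge–Kantorovich transport problem. Studia Math. 209, 151–167 (2012)
3. Blackwell, D.: There are no Borel SPLIFs. Ann. Probab. 8, 1189–1190 (1980)
4. Choquet, G.: Theory of capacities. Ann. Inst. Fourier 5, 131–295 (1954) (source of the capacitability argument in Lemma 4)
5. Christensen, J.P.R.: Borel structures and a topological zero-one law. Math. Scand. 29, 245–255 (1971)
6. Conley, C.T., Jackson, S., Marks, A.S., Seward, B., Tucker-Drob, R.D.: Hyperfiniteness and Borel combinatorics. J. Eur. Math. Soc. 22, 877–892 (2020)
7. Dellacherie, C., Meyer, P.-A.: Probabilities and Potential C. Amsterdam: North-Holland 1988
8. Fan, K.: Minimax theorems. Proc. Nat. Acad. Sci. U.S.A. 39, 42–47 (1953)
9. Gödel, K.: The consistency of the axiom of choice and of the generalized continuum-hypothesis. Proc. Nat. Acad. Sci. U.S.A. 24, 556–557 (1938) (nonmeasurable $\mathbf\Sigma^1_2$ sets)
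10. Grebík, J., Vidnyánszky, Z.: Complexity of linear equations and infinite gadgets. arXiv:2501.06114 (2025)
11. Heilmann, W.-R.: Solving a general discounted dynamic program by linear programming. Z. Wahrscheinlichkeitstheorie verw. Gebiete 48, 339–346 (1979)
12. Hernández-Lerma, O., Lasserre, J.B.: Further Topics on Discrete-Time Markov Control Processes. New York: Springer 1999
13. Hochbaum, D.S., Megiddo, N., Naor, J., Tamir, A.: Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. Math. Programming 62, 69–83 (1993)
14. Hinderer, K.: Foundations of Non-stationary Dynamic Programming with Discrete Time Parameter. Berlin-Heidelberg-New York: Springer 1970 (the decision model of Sect. 3)
15. Kalton, N.J., Roberts, J.W.: Uniformly exhaustive submeasures and nearly additive set functions. Trans. Amer. Math. Soc. 278, 803–816 (1983)
16. Kechris, A.S.: Classical Descriptive Set Theory. New York: Springer 1995
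17. Kellerer, H.G.: Duality theorems for marginal problems. Z. Wahrscheinlichkeitstheorie verw. Gebiete 67, 399–432 (1984)
18. Kimura, K., Makino, K.: Trichotomy for integer linear systems based on their sign patterns. Discrete Appl. Math. 200, 67–78 (2016)
19. Larsson, M., Ramdas, A., Ruf, J.: A complete characterization of testable hypotheses. arXiv:2601.05217 (2026)
20. Schaefer, T.J.: The complexity of satisfiability problems. Proc. 10th ACM Symposium on Theory of Computing, 216–226 (1978)
21. Talagrand, M.: Separation of orthogonal sets of measures (results of G. Mokobodzki). Abstracta, 9th Winter School on Abstract Analysis, 173–175. Praha 1981
22. Thornton, R.: An algebraic approach to Borel CSPs. arXiv:2203.16712 (2022)
23. Todorčević, S., Vidnyánszky, Z.: A complexity problem for Borel graphs. Invent. Math. 226, 225–249 (2021)
24. Yu, H.: On linear programming for constrained and unconstrained average-cost Markov decision processes with countable action spaces and strictly unbounded costs. arXiv:1905.12095 (2019)
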